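# Sharp worst-case exponents for free-flow traffic regulation via speed limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem, posed by Delle Monache, Piccoli and Rossi, of tracking a target outflow on a single road in free flow by means of a time-dependent speed limit. Let $J^*$ be the optimal quadratic cost and $T$ the horizon, in units of the minimal travel time. For positive data of bounded variation, we prove that their instantaneous policy costs at most $C^T\sqrt{J^*}$. For compatible $W^{1,p}$ data, $1<p\le2$, the exponent $1/2$ becomes $3/2-1/p$. The exponential dependence on $T$ is necessary for this policy. We then show that, for $p<2$, no policy that sees the data at most $T-4$ time units ahead has a better exponent. Under the Exponential Time Hypothesis, neither does any deterministic algorithm that knows all the data and runs in time $(\ell/\varepsilon)^{o(T)}$, where $\ell$ is the input length and $\varepsilon$ the tolerance. Time $(\ell/\varepsilon)^{O(T)}$ suffices to come within $\varepsilon$ of $J^*$.

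## 1 Introduction

This paper asks how much can be gained over the simplest feedback rule when the outflow of a road is regulated by a speed limit. Traffic is described by the model of Lighthill and Whitham [10] and Richards [12]. For speed limits that vary along the road, stabilizing feedbacks were designed in [8] and linear quadratic regulators in [1]. Discrete network models with enough actuators admit exact convex relaxations [4, 13]. Delle Monache, Piccoli and Rossi [6] studied a single speed limit for the whole road, chosen to minimize the squared $L^2$ distance $J$ between the outflow and a target. They proved that a minimizer exists under a bound on the total variation of the control, and compared three strategies numerically. The instantaneous policy, which minimizes the present error, was beaten by random exploration and by gradient descent. We know of no bound that compares any of these strategies with the optimal cost $J^*$.

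These experiments suggest that forecasts and optimization should give a better guarantee than the instantaneous policy. So does the theory of unconstrained linear systems with well-conditioned costs, where the cost ratio between predictive control and the optimum tends to one exponentially in the length of the forecast [11]. We show that, as far as the exponent of $J^*$ is concerned, there is no such gain.

We work in free flow, with data bounded away from zero. The data have bounded variation ($p=1$), or belong to $W^{1,p}$ with $1<p\le 2$ and satisfy a compatibility condition at time zero. Set
$$\gamma=\frac32-\frac1p\in\Big[\frac12,1\Big].$$
Our results are the following.

- **Instantaneous policy.** Its cost is at most $C^T(J^*)^\gamma$ (Theorem 1). The constant must grow exponentially, even for a fixed smooth periodic inflow and a constant target (Theorem 2).
- **Policies with preview.** Let $p<2$ and $T\ge4$. Every policy that sees the data at most $T-4$ time units ahead, randomized or not, pays at least $cT^{-6}\varepsilon^\gamma$ on some instance with $J^*\le\varepsilon$, for all small $\varepsilon$ (Theorem 3).
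- **Algorithms with full information.** The exponent $\gamma$ is attained in time polynomial in the input length $\ell$ and the inverse tolerance $1/\varepsilon$. The exponent $1$ is attained in time $(\ell/\varepsilon)^{O(T)}$ (Proposition 1). For $p<2$, the Exponential Time Hypothesis excludes every exponent above $\gamma$ in deterministic time $(\ell/\varepsilon)^{o(T)}$, and the corresponding gap problem is NP-hard (Theorem 4).

Theorems 3 and 4 hold even if the benchmark control must have arbitrarily small total variation, while the policy is free of any such constraint.

The exponent comes from two competing costs. A short pulse in the inflow must be answered by a pulse in the speed limit when it reaches the exit. Since the limit also acts at the entrance, the answer writes a new copy of the pulse on the road. A pulse of width $h$ can be moved by its own width at a cost of order $h^2$. Leaving it in the wrong place can cost $h^{3-2/p}$. The right place may depend on the distant future, or on the solution of a hard combinatorial problem.

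Section 2 describes the model and constructs the inflows used in the lower bounds. Section 3 treats the instantaneous policy and policies with preview, and Section 4 treats algorithms. Section 5 contains final remarks. Two auxiliary lemmas are proved in the Appendix.

## 2 Mathematical model

### 2.1 Traffic flow modeling

We choose units in which the road has length $1$ and $v_{\max}=1$. We write $v_{\min}=1/U$ with $U>1$. A *control* is a measurable function $v:[0,T]\to[1/U,1]$, where $T\ge1$. In free flow, the model of [6] is
$$\rho_t+v(t)\rho_x=0,\qquad \rho(0,x)=\rho_0(x),\qquad v(t)\rho(t,0)=\mathrm{In}(t),\qquad \mathrm{Out}(t)=v(t)\rho(t,1).\tag{1}$$
The target outflow is $f^*$. We extend $\mathrm{In}$ and $f^*$ beyond $T$ by their final values. Unless stated otherwise, controls are extended by $1$.

Fix $p\in[1,2]$, $\kappa>1$ and $V>0$. For a function $g$ on an interval $I$, let $[g]_{1,I}$ be its total variation. For $p>1$, let $[g]_{p,I}=\|g'\|_{L^p(I)}$ if $g$ is absolutely continuous, and $+\infty$ otherwise. The projection onto an interval $I$ is denoted by $P_I$.

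**Hypothesis 1.** Each function $g\in\{\rho_0,\mathrm{In},f^*\}$ takes values in $[1/\kappa,\kappa]$ and satisfies $[g]_{p,I}\le V$ on every interval $I$ of length one in its domain. If $p>1$, then also
$$\mathrm{In}(0)=\rho_0(0)\,P_{[1/U,1]}\big(f^*(0)/\rho_0(1)\big).\tag{2}$$

We call this class of data $\mathcal D_p$. By Hölder's inequality it shrinks as $p$ grows. We assume that the critical density is at least $\kappa U$, so that the road stays in free flow for every control.

We take the distance travelled as the independent variable, a classical device for variable transport delays (see e.g. [14]). Let
$$X(t)=\int_0^tv,\qquad \theta=X^{-1},\qquad u=\theta'\in[1,U].$$
The solution of (1) is $\rho(t,x)=r(X(t)+1-x)$, where
$$r(y)=\rho_0(1-y)\quad(0\le y<1),\qquad r(y+1)=\mathrm{In}(\theta(y))\,u(y)\quad(y\ge0).\tag{3}$$
Thus $\mathrm{Out}\circ\theta=r/u$, which is the input-output map of [6, Proposition 2]. We pass to logarithms and set
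$$a=\log\mathrm{In},\qquad b=\log f^*,\qquad w=\log u,\qquad q=\log r-b\circ\theta,\qquad e=q-w.$$
Then $e=\log(\mathrm{Out}/f^*)\circ\theta$ is the tracking error, $0\le w\le\log U$, and
$$q(y+1)=w(y)+a(\theta(y))-b(\theta(y+1)).\tag{4}$$
We call the intervals $[k,k+1)$, $k=0,1,\dots$, of the variable $y$ *blocks*.

### 2.2 Optimal control problem

**Problem 1.** Given data in $\mathcal D_p$, minimize $J(v)=\int_0^T(\mathrm{Out}(t)-f^*(t))^2dt$.

We write $J^*$ for the infimum over all controls. For a fixed $K>0$, we write $J_K^*$ for the infimum over controls with $\mathrm{TV}(v)\le K$, which is the problem of [6]. Since $J^*\le J_K^*$, a guarantee in terms of $J^*$ implies one in terms of $J_K^*$.

The letters $c,C$, with or without indices, denote positive constants that depend only on $U,\kappa,V,p,K$. The dependence on $K$ enters only through Section 2.3. Since $e$ is uniformly bounded,
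$$J(v)=\int_0^{X(T)}\frac{(r-f^*(\theta)u)^2}{u}\,dy,\qquad cJ(v)\le\int_0^{X(T)}e^2dy\le CJ(v).\tag{5}$$

### 2.3 Inflows that encode a packing problem

**Definition 2.1.** Let $m\ge2$ and $A_0,\dots,A_m\subset\{0,\dots,N-1\}$. A *packing* is a vector $(s_1,\dots,s_m)\in\mathbb Z^m$ such that the sets $A_j+s_j$, $1\le j\le m$, are pairwise disjoint subsets of $A_0$.

We associate data to these sets. Let $m+2\le T<m+3$ and $\rho_0=f^*=1$. Take parameters
$$0<h\le\frac{c_0}{m^2N},\qquad \frac12\,\frac{c_0h^{1-1/p}}{m^2N}\le\eta\le\frac{c_0h^{1-1/p}}{m^2N}.\tag{6}$$
Every smallness condition on $h$ and $\eta$ in this subsection follows from (6) once $c_0$ is small enough.

Let $\sigma=1/(40(m+1))$. Let $\varphi_+$ be the continuous trapezoid function with support $[0,1]$ that equals $1$ on $[\sigma,1-\sigma]$. Let $\varphi_-$ be the one with support $[2\sigma,1-2\sigma]$ that equals $1$ on $[3\sigma,1-3\sigma]$. Put $t_j=j+\frac12+2(j+1)Nh$ and
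$$\mathrm{In}(t)=1+3\eta\sum_{i\in A_0}\varphi_+\Big(\frac{t-t_0}h-i\Big)-2\eta\sum_{j=1}^m\sum_{i\in A_j}\varphi_-\Big(\frac{t-t_j}h-i\Big).\tag{7}$$

The pulses associated with $A_j$ form the *$j$-th train*. It is supported in $[t_j,t_j+Nh]\subset[j+0.5,j+0.6]$ and has at most $2N$ ramps, each of length $\sigma h$. On a unit interval $I$ we therefore have
$$[\mathrm{In}]_{p,I}\le CN\eta(\sigma h)^{1/p-1}\le Cc_0\le V.$$
Condition (2) is clear, so the data belong to $\mathcal D_p$.

**Lemma 1.** *If a packing exists, then $J_K^*\le C_0mN^2h^2$.*

*Proof.* We may assume $|s_j|<N$, since this is automatic when $A_j$ is nonempty. Set $s_0=0$ and $y_j=\frac12+hs_j$. We define a control by
$$u=1+4d_k\ \text{ on }[k,k+\tfrac14)\text{ for }0\le k\le m,\qquad u=r\ \text{ elsewhere}.$$
It tracks the target exactly, except while inserting the delays $d_k$. We choose $d_k\in[0,4Nh]$ inductively so that the following hold.

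(i) For $k\le m+1$ and $y\in[\frac14,1)$, the value $u(k+y)=\prod_{j<k}\mathrm{In}(\theta(j+y))$ lies in $[1,1+3\eta]$. It equals $1$ unless $y\in[\frac12,\frac12+Nh]$.

(ii) For $k\le m$, we have $\theta(k+y_k)=t_k$.

Property (i) is trivial for $k=0$. Let $k\le m$, and assume (i) up to index $k$ and (ii) up to index $k-1$. If $k=0$, take $d_0=2Nh$. If $k\ge1$, then (ii) is equivalent to
$$d_k+R_k=2Nh-h(s_k-s_{k-1}),$$
where $R_k$ is the integral of $u-1$ over $[k-1+y_{k-1},k]\cup[k+\frac14,k+y_k]$. By (i), $0\le R_k\le6\eta Nh\le h$. The right-hand side lies in $[2h,4Nh]$, so the solution $d_k$ lies in $[0,4Nh]$.

On $[0,k+1]$ we now have $0\le\theta(y)-y\le5(m+1)Nh\le0.1$. Hence $\theta([k,k+1])$ meets only the $k$-th train. Since $\theta'\ge1$, we have $\mathrm{In}(\theta(k+y))=1$ for $y\in[0,1)\setminus[y_k,y_k+Nh]$. On $[y_k,y_k+Nh]$,
$$0\le\theta(k+y)-t_k-(y-y_k)\le3\eta Nh\le\sigma h,$$
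with equality on the left if $k=0$. Writing $x=(y-\frac12)/h$, we obtain:

- the factor $\mathrm{In}(\theta(y))$ lies in $[1,1+3\eta]$, and equals $1+3\eta$ for $x\in A_0+[\sigma,1-\sigma]$;
- for $k\ge1$, the factor $\mathrm{In}(\theta(k+y))$ lies in $[1-2\eta,1]$, and equals $1$ unless $x\in A_k+s_k+[\sigma,1-\sigma]$.

Because $(s_j)$ is a packing, at most one factor of $u(k+1+y)$ is less than $1$, and in that case the first factor is $1+3\eta$. Since $(1+3\eta)(1-2\eta)\ge1$, property (i) holds for $k+1$.

After block $m$ the inflow is $1$, so $u$ is $1$-periodic on $[m+1,\infty)$. Thus $1\le u\le U$ everywhere. By (i), each block contributes at most $C(Nh+mN\eta)$ to the variation of $\log u$. Hence $\mathrm{TV}(v)\le Cc_0\le K$. Finally, $e$ vanishes outside the $m+1$ intervals $[k,k+\frac14)$, where $|e|\le16Nh$. We conclude by (5). $\square$

Conversely, every cheap control reveals a packing. Given a control and $\xi\in[0,1)$, set
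$$n_j(\xi)=\Big\lceil\frac{X(t_j)-j}h-\xi\Big\rceil,\qquad s_j(\xi)=n_j(\xi)-n_0(\xi).\tag{8}$$
The function $s_j(\cdot)$ depends only on the control up to time $t_j$.

**Lemma 2.** *There is $c_1>0$ with the following property. If*
$$J(v)\le\beta:=\frac{c_1h^{2\gamma}}{m^5N^2},$$
*then $(s_1(\xi),\dots,s_m(\xi))$ is a packing for a set of $\xi$ of measure greater than $1/2$.*

*Proof.* Let $Y=X(T)<m+3$. For $y\in[0,1)$, let $E(y)$ be the sum of $|e(j+y)|$ over the integers $j\ge0$ with $j+y\le Y$. For small $c_1$, (5) and (6) give
$$\|E\|_{L^2(0,1)}^2\le Cm\beta\le\eta^2h/4.\tag{9}$$
Here $b=0$, and $q=0$ on the first block. Iterating (4), we find, for almost every $y\in[0,1)$ and all $k$ with $k+y\le Y$,
$$0\le w(k+y)\le\sum_{j<k}a(\theta(j+y))+E(y).\tag{10}$$

We first show that the trains are barely deformed. The times $\theta(j+y)$ are at least $1$ apart, and $a$ is positive only on the $0$-th train. So the sum in (10) is at most $3\eta$. Since $u-1\le Uw$, every interval $S\subset[0,Y]$ contained in one block satisfies
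$$\int_S(u-1)\,dy\le U\eta\big(3|S|+\sqrt{h|S|}\big).\tag{11}$$
Hence $0\le\theta(y)-y\le4U\eta(m+3)\le0.1$ on $[0,Y]$. It follows that $Y\ge m+1.9$. It also follows, for $j\le m$, that $\theta([j,j+1])$ meets only the $j$-th train and that $y_j:=X(t_j)-j\in[0.4,0.6]$. Applying (11) again, we get
$$0\le\theta(j+y)-t_j-(y-y_j)\le4U\eta Nh\le\sigma h\qquad(y_j\le y\le y_j+Nh).\tag{12}$$

Call $\xi$ *good* if both of the following hold:

- at every point $y=h(i+\xi)\in[0,1)$ with $i\in\mathbb Z$, inequality (10) is valid and $E(y)<\eta$;
- for $0\le j\le m$, the distance from $y_j/h-\xi$ to $\mathbb Z$ is at least $4\sigma$.

By (9), the set $\{E\ge\eta\}$ has measure at most $h/4$. So the values of $\xi$ that are not good have measure at most $\frac14+8\sigma(m+1)<\frac12$.

Fix a good $\xi$ and a point $y=h(i+\xi)\in[0,1)$. Then $(y-y_j)/h\in i-n_j+[4\sigma,1-4\sigma]$. If $0\le i-n_j<N$, then (12) places $(\theta(j+y)-t_j)/h$ in $i-n_j+[4\sigma,1-3\sigma]$. Otherwise $\theta(j+y)$ lies outside the $j$-th train. Since $\log(1+x)\le x$, we obtain in both cases
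$$a(\theta(y))\le3\eta\,\mathbf 1_{A_0}(i-n_0),\qquad a(\theta(j+y))\le-2\eta\,\mathbf 1_{A_j}(i-n_j)\quad(1\le j\le m).$$

Suppose that an integer $i$ belongs to exactly $l\ge1$ of the sets $A_j+n_j$, $j\ge1$. Then $y=h(i+\xi)\in[0.4,0.7]$, so we may use (10) with $k=m+1$. It gives
$$0<3\cdot\mathbf 1_{A_0}(i-n_0)-2l+1.$$
Therefore $l=1$ and $i\in A_0+n_0$. This says that $(s_j(\xi))$ is a packing. $\square$

## 3 Control policies

### 3.1 Instantaneous policy

**Definition 3.1** ([6])**.** The *instantaneous policy* $v_{\rm IP}$ is the control that satisfies $v(t)=P_{[1/U,1]}(f^*(t)/\rho(t,1))$ for almost every $t$.

We continue it beyond $T$ by the same rule. With $\Pi=P_{[0,\log U]}$, the rule reads $w=\Pi q$, that is,
$$\theta'(y)=F(y,\theta(y)),\qquad F(y,t)=\exp\Pi\big(\log r(y)-b(t)\big).\tag{13}$$
When $p=1$, the function $F$ may be discontinuous in both variables. As in Bressan's theory of discontinuous differential equations [2], stability comes from crossing the jumps transversally.

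In this subsection, symbols without a tilde refer to $v_{\rm IP}$, and symbols with a tilde refer to another control $\tilde v$.

**Lemma 3.** *Under Hypothesis 1, the instantaneous policy exists and is unique. Moreover, there is $C_1\ge1$ such that the following holds. If $Z\le T$, $\|\tilde w-\Pi\tilde q\|_{L^2(0,Z)}\le\zeta$ and $\delta:=C_1^T\zeta\le1$, then*
$$\max_{[0,Z]}|\theta-\tilde\theta|\le\delta,\qquad\|q-\tilde q\|_{L^2(0,Z)}\le CT^{3/2}\delta^\gamma.$$

*Proof.* We construct $\theta$ block by block. On each block, $r$ is already known from (3). Replace $b$ in (13) by mollifications $b_n$. The resulting solutions $\theta_n$ have slopes in $[1,U]$, so a subsequence converges uniformly to some $\theta$. A change of variables and Lemma 4 of the Appendix give $b_n\circ\theta_n\to b\circ\theta$ in $L^1$. Thus $\theta$ solves (13). Uniqueness will follow from the estimate with $\zeta=0$.

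Put $g=|\tilde w-\Pi\tilde q|$ and $z=|\log r-\log\tilde r|$. Then $z=0$ on the first block, and
$$|q-\tilde q|\le z+|b\circ\theta-b\circ\tilde\theta|,\qquad z(\cdot+1)\le|q-\tilde q|+g+|a\circ\theta-a\circ\tilde\theta|.\tag{14}$$
Let $S_k=[k,k+1)\cap[0,Z]$ and $z_k=\|z\|_{L^1(S_k)}$. Let $\delta_k$ be the maximum of $|\theta-\tilde\theta|$ on $[0,\min(k,Z)]$.

Suppose $\delta_k\le1$. Then $\theta(S_k)$ and $\tilde\theta(S_k)$ lie in a common interval $I=[t',t'+U+1]$. On $I$ define
$$\omega(t)=\exp\big(-[b]_{1,[t',t]}\big)\in[c,1],\qquad W(t)=\int_{t'}^t\omega.$$
Since $\Pi$ is $1$-Lipschitz, the map $t\mapsto\omega(t)F(y,t)$ is nonincreasing. Also $|\tilde\theta'-F(y,\tilde\theta)|\le U(z+g)$. The chain rule applies because $\theta$ and $\tilde\theta$ are bi-Lipschitz, and it gives
$$\frac d{dy}\big|W(\theta)-W(\tilde\theta)\big|\le U(z+g)\quad\text{a.e. on }S_k.$$
Integrating this inequality, and then using (14) and the $L^1$ bound of Lemma 4, we get
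$$\delta_{k+1}\le C(\delta_k+z_k+\zeta),\qquad z_{k+1}\le z_k+\zeta+C\delta_{k+1}.$$
As $\delta_0=z_0=0$, induction yields $\delta_k+z_k\le C_2^k\zeta$. Only indices $k\le2T$ occur. With $C_1=C_2^2$, the assumption $\delta_k\le1$ therefore persists, and the first estimate follows.

Now (14) and the $L^2$ bound of Lemma 4 give
$$\|z\|_{L^2(S_{k+1})}\le\|z\|_{L^2(S_k)}+\zeta+C\delta^\gamma.$$
Since $\zeta\le\delta^\gamma$, we obtain $\|q-\tilde q\|_{L^2(S_k)}\le C(k+1)\delta^\gamma$. Summing the squares completes the proof. $\square$

**Theorem 1.** *Under Hypothesis 1, we have $\mathrm{TV}(v_{\rm IP})\le CT^2$ and*
$$J(v_{\rm IP})\le C^T(J^*)^\gamma.$$

*Proof.* Equation (4) with $w=\Pi q$ gives $[q]_{p,(k,k+1)}\le C(k+1)$ by induction. The jumps of $q$ at the integers are bounded. If $p>1$ they vanish: condition (2) says that $q$ is continuous at $1$, and (4) carries continuity to the later integers. Both $w$ and $e=q-\Pi q$ are $1$-Lipschitz functions of $q$. This proves the bound on the total variation, as well as
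$$[e]_{p,[0,T+1]}\le CT^2.\tag{15}$$

Let $\tilde v$ be any control. Set $Z=\tilde X(T)\in[1/U,T]$, $\zeta=\|\tilde e\|_{L^2(0,Z)}$ and $\delta=C_1^T\zeta$. By (5), $\zeta^2\le CJ(\tilde v)$. So it suffices to prove $J(v_{\rm IP})\le CT^4\delta^{2\gamma}$. This is clear if $\delta>1/U$, since every control costs at most $CT$.

Otherwise Lemma 3 applies, because $|\tilde w-\Pi\tilde q|\le|\tilde e|$. As $|e|$ is the distance from $q$ to $[0,\log U]$, we have
$$|e|\le|q-\tilde w|\le|q-\tilde q|+|\tilde e|.$$
Hence $\|e\|_{L^2(0,Z)}\le CT^{3/2}\delta^\gamma$.

It remains to treat the end of the horizon. Since $\theta(Z)\ge T-\delta$, we have $X(T)\le Z+\delta$. Lemma 4, applied to a translation by $\delta$, and (15) give
$$\|e\|_{L^2(Z,Z+\delta)}\le\|e\|_{L^2(Z-\delta,Z)}+CT^2\delta^\gamma.$$
The claim follows from (5). $\square$

### 3.2 Dependence on the horizon

The factor $C^T$ reflects an actual instability of the instantaneous policy.

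**Theorem 2.** *Let $f^*=1$. There is a smooth periodic inflow with the following property. For every sufficiently large $T$, there is a constant initial density such that the data belong to $\mathcal D_2$ and*
$$J^*\le2^{-cT},\qquad J(v_{\rm IP})\ge c.$$

*Proof.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $[\frac14,\frac34]$, equals $1$ on $[\frac38,\frac58]$, and is nonincreasing on $[\frac12,\infty)$. Let $\alpha=\eta\chi$ for a small constant $\eta>0$, and fix an integer $n\ge8/\eta$. Set
$$\Phi(t)=\int_0^t\exp\alpha,\qquad t_*=1+(n-1)\Phi(1),\qquad\Theta=t_*+\Phi(3)=t_*+\Phi(1)+2.$$
Define a $\Theta$-periodic inflow by
$$a(t)=\alpha(t)\quad(0\le t\le t_*),\qquad a(t_*+\Phi(t))=-\alpha(t)\quad(0\le t\le3).$$
It is smooth, and $\int_0^\Theta\mathrm{In}=(t_*+\Phi(1)-1)+3=\Theta$. For small $\eta$ it obeys the bounds of Hypothesis 1 with $p=2$, and also $|\alpha'|\le1$ and $\exp\eta\le\min(2,\sqrt U)$.

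We follow the instantaneous policy over one period, whose beginning we take as time zero. Suppose that at this time $1\le\rho\le\exp B$, that the road carries mass $1+\mu$, and that
$$B+(n+1)\mu\le c_*:=\min\big(\tfrac14,\tfrac12\log U\big).\tag{16}$$
On the first block we have $w=q\in[0,B]$, and $\theta(1)=1+\mu$. For $1\le k\le n$ and $y\in[0,1)$, induction on $k$ in (4) gives
$$w(k+y)=q(k+y)=w(y)+\alpha(\theta(y)),\qquad\theta(k+y)=\theta(k)+\Phi(\theta(y)).$$
Indeed, the projection is inactive because $B+\eta\le\log U$. Each of these blocks lasts $\Phi(1)+\mu$, so $\theta(n)=t_*+n\mu$. The blocks $1,\dots,n-1$ thus correspond to times in $[1,t_*+\frac14]$, where $a=0$.

Block $n$ meets the dip in the inflow, with a delay $n\mu$. Writing $t=\theta(y)$, we get
$$q(n+1+y)=w(y)+\alpha(t)-\alpha(\psi(t)),\qquad\psi(t)=\Phi^{-1}(\Phi(t)+n\mu)\in\big[t+\tfrac{n\mu}2,\,t+n\mu\big].$$
This is at most $B+n\mu\le c_*$, so $w=\max(q,0)$ on block $n+1$.

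Next, $\theta(n+1)=\Theta-2+(n+1)\mu$, and hence $\theta(n+2)\le\Theta-\frac74+\exp\frac14<\Theta$. Since $a=0$ on $[\Theta-2,\Theta]$, the function $w$ is $1$-periodic on $[n+1,X(\Theta)]$. The density at time $\Theta$ is therefore a rearrangement of $\exp w(n+1+\cdot)$. It lies between $1$ and $\exp B'$, where $B'=B+n\mu$. Its excess mass satisfies
$$\mu'\ge\int_0^1w(n+1+y)\,dy\ge\frac12\int_{1/2}^1\Big(\alpha(t)-\alpha\big(t+\tfrac{n\mu}2\big)\Big)dt=\frac{\eta n\mu}4\ge2\mu.$$
Here we used $\theta'\le2$ on the first block and $n\mu/2\le1/8$.

For $B=\mu=0$, the same computation shows that the policy tracks exactly and returns to $\rho=1$. Call the resulting periodic control $v^0$. Now take $\rho_0=1+\mu_0$ with $\mu_0=2^{-\lfloor T/\Theta\rfloor}$. For large $T$ the data belong to $\mathcal D_2$. The control $v^0$ errs only on the first block, so $J^*\le J(v^0)=\mu_0^2$.

Let $B_j,\mu_j$ be the values for the instantaneous policy after $j$ periods, with $B_0=\mu_0$. As long as the excess mass has at least doubled in each period,
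$$B_j=\mu_0+n\sum_{i<j}\mu_i\le(n+1)\mu_j.$$
So (16) holds as long as $\mu_j\le\mu_*:=c_*/(2n+2)$. Hence there is a first $j$ with $\mu_j>\mu_*$, and $1\le j\le\lfloor T/\Theta\rfloor$. By conservation of mass,
$$\int_{(j-1)\Theta}^{j\Theta}(1-\mathrm{Out})\,dt=\mu_j-\mu_{j-1}\ge\mu_*/2.$$
The Cauchy–Schwarz inequality gives $J(v_{\rm IP})\ge\mu_*^2/(4\Theta)$. $\square$

### 3.3 Policies with preview

**Definition 3.2.** A *policy with preview $H$* assigns a control to each choice of data. For every $t$, the control on $[0,t]$ must depend only on $\rho_0$ and on the restrictions of $\mathrm{In}$ and $f^*$ to $[0,t+H]$. A *randomized* policy is drawn at random from such policies, independently of the data.

The instantaneous policy has preview $0$. Model predictive control with forecasts of length $H$ has preview $H$. No restriction is placed on computation.

**Theorem 3.** *Let $1\le p<2$, $T\ge4$ and $0<\varepsilon\le cT^{-3}$. There are two instances in $\mathcal D_p$, both with $\rho_0=f^*=1$ and $J_K^*\le\varepsilon$, such that every randomized policy with preview $H\le T-4$ has expected cost at least*
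$$cT^{-6}\varepsilon^\gamma$$
*on one of them.*

*Proof.* Use (7) with $m=\lfloor T\rfloor-2$, $N=3$ and
$$A_0=\{0,1,2\},\qquad A_1=\{0\},\qquad A_j=\emptyset\quad(1<j<m).$$
Take $A_m=\{0,1\}$ in the first instance and $A_m=\{0,2\}$ in the second. Both admit packings. Every packing of the first has $s_1\in\{0,2\}$, and every packing of the second has $s_1=1$.

Define $h$ by $\varepsilon=9C_0mh^2$. The bound on $h$ in (6) holds, and Lemma 1 gives $J_K^*\le\varepsilon$.

The two inflows agree up to time $t_m$, and $t_m-t_1\ge m-1>H$. A deterministic policy therefore uses the same control up to time $t_1$ in both instances. By (8), it produces the same function $s_1(\xi)$. If both costs were at most $\beta$, Lemma 2 would provide a single $\xi$ that yields a packing in both instances, which is impossible.

So the two costs add up to more than $\beta\ge cT^{-6}\varepsilon^\gamma$. Taking expectations proves the claim for randomized policies. $\square$

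**Remark 1.** Fix $T\ge4$ and $0\le H\le T-4$. For $p<2$, Theorems 1 and 3 show that the best worst-case cost over instances with $J^*\le\varepsilon$ has exact order $\varepsilon^\gamma$ as $\varepsilon\to0$. The instantaneous policy attains this order. In particular, a policy with preview $H$ and a bounded ratio $J/J^*$ on $\mathcal D_p$ exists if and only if $p=2$.

## 4 Numerical algorithms

We now give the controller all the data and count operations. In this section $U$ is rational. An input consists of an integer $T$ written in unary, piecewise affine rational data in $\mathcal D_p$, and a rational tolerance $\varepsilon\in(0,1]$. Its length in bits is $\ell$. Algorithms are deterministic. They return a piecewise constant rational control, with no constraint on its variation.

### 4.1 Two schemes

**Proposition 1.** *Let $1\le p\le2$.*

(a) *A control with $J(v)\le C^T(J^*+\varepsilon)^\gamma$ can be computed in time $(\ell/\varepsilon)^{O(1)}$.*

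(b) *A control with $J(v)\le J^*+\varepsilon$ can be computed in time $(\ell/\varepsilon)^{O(T)}$.*

*Proof.* In both parts we divide each block into $M$ equal cells.

(a) We apply Euler's method to the instantaneous policy. On each cell, let $\tilde u$ be the value of $P_{[1,U]}(\tilde r/f^*(\tilde\theta))$ at the left endpoint, rounded down to a multiple of $1/M$. Rounding adds at most $2$ to the variation on a block. So (4) shows that $\tilde q$ has variation at most $C(k+1)$ on block $k$. Hence
$$\|\tilde w-\Pi\tilde q\|_{L^2(0,T)}^2\le C\|\tilde w-\Pi\tilde q\|_{L^1(0,T)}\le CT^2/M=:\zeta^2.$$

Let $Z=\tilde X(T)$ and $\delta=C_1^T\zeta$. In the notation of Section 3.1,
$$|\tilde e|\le|e|+|q-\tilde q|+|\tilde w-\Pi\tilde q|.$$
If $\delta\le1$, Lemma 3 gives $Z\le X(T)+\delta$, and then $J(\tilde v)\le CJ(v_{\rm IP})+CT^3\delta$. The last bound is trivial if $\delta>1$. Take $M=\lceil\varepsilon^{-2}\rceil$ and use Theorem 1.

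(b) Choose $M$ so that $UM$ is an integer. Let $\mathcal G$ be the set of continuous functions $\bar\theta$ on $[0,T]$ that vanish at $0$, are affine with slope in $[1,U]$ on each cell, and have nodal values in $M^{-2}\mathbb Z$.

Given any control $v$, round the nodal values of its function $\theta$ down to $M^{-2}\mathbb Z$ and interpolate. Since $1/M$ and $U/M$ belong to $M^{-2}\mathbb Z$, the result $\bar\theta$ lies in $\mathcal G$. It satisfies $|\bar\theta-\theta|\le C/M$, and its slope on each cell is within $1/M$ of the mean of $u$ there.

We compare the two costs through the first formula in (5). The upper limits of integration differ by at most $C/M$. On each cell, freeze the data in both integrals at the values they take for $\theta$ at the left endpoint. The error is at most $C/M$ times the oscillation of the data on intervals of length $C/M$. These intervals have bounded overlap, so the total error is at most $CT/M$.

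With frozen data, (3) shows that the integrand is the square of an affine function of $(u(y-1),u(y))$, divided by $u(y)$. This is convex and Lipschitz on $[1,U]^2$. Jensen's inequality on each cell gives
$$J(\bar v)\le J(v)+CT/M.$$
It therefore suffices to minimize over $\mathcal G$, with $M$ of order $T/\varepsilon$.

We sweep through all blocks at once. For $0\le i\le M$, let
$$\vartheta_i=\big(\bar\theta(k+i/M)\big)_{0\le k<T}.$$
This vector takes at most $Q=(UTM^2+1)^T$ values. Consider the cells $[k+i/M,k+(i+1)/M]$, $0\le k<T$. Their slope constraints depend only on $(\vartheta_i,\vartheta_{i+1})$. So does their contribution to the cost, counted where $\bar\theta\le T$, and this contribution can be computed exactly in polynomial time.

The other constraints are $\bar\theta(0)=0$ and continuity at the integers, which involve only $(\vartheta_0,\vartheta_M)$. For each admissible pair $(\vartheta_0,\vartheta_M)$, the minimum is found by a shortest path computation. The total time is $(QM\ell)^{O(1)}=(\ell/\varepsilon)^{O(T)}$. $\square$

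### 4.2 Lower bound on the running time

We use two known facts about deciding whether a graph on $n$ vertices has a clique of size $m$. The problem is NP-complete [9]. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $g(m)n^{o(m)}$ for any computable $g$ [3]. Recall that ETH excludes algorithms for 3-SAT whose running time is subexponential in the number of variables.

**Theorem 4.** *Let $1\le p<2$ and $\gamma<\gamma'\le1$. The following hold even for inputs with $\rho_0=f^*=1$.*

(a) *For every fixed integer $d\ge1$, it is NP-hard to distinguish $J_K^*\le\varepsilon$ from $J^*>2^{T^d}\varepsilon^{\gamma'}$.*

(b) *Assume ETH, and let $\Lambda:\mathbb N\to\mathbb N$ be computable. No algorithm running in time $\Lambda(T)(\ell/\varepsilon)^{o(T)}$ always returns a control with*
$$J(v)\le\Lambda(T)(J_K^*+\varepsilon)^{\gamma'}.$$

*Proof.* Increasing $p$ slightly shrinks $\mathcal D_p$ and preserves $\gamma<\gamma'$, so we may assume that $p$ is rational. We may also take $c_0,c_1,C_0$ rational and $\Lambda\ge1$. For (a), put $\Lambda(T)=2^{T^d}$.

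Given a graph on $n$ vertices and $2\le m\le n$, take the sets $A_j$ of Lemma 5 of the Appendix. Form the inflow (7) with $T=m+2$, and set $\varepsilon=C_0mN^2h^2$. Since $\gamma'>\gamma$, we can choose a power of two $1/h\le(\Lambda(T)n)^{O(1)}$ and a rational $\eta$ such that (6) holds, $\varepsilon\le1$, and
$$\Lambda(T)(2\varepsilon)^{\gamma'}<\frac{c_1h^{2\gamma}}{m^5N^2}=\beta.$$
Once $\Lambda(T)$ is known, the instance is constructed in time polynomial in $n$ and $\log\Lambda(T)$.

If there is an $m$-clique, then $J_K^*\le\varepsilon$ by Lemma 1. If there is none, then $J^*\ge\beta$ by Lemma 2. This proves (a).

For (b), run the algorithm on this instance. As $\xi$ varies, the vector (8) of the returned control takes at most $m+2$ values. Compute them and test whether one is a packing. If there is an $m$-clique, then $J(v)<\beta$, and Lemma 2 shows that the test succeeds. Otherwise no packing exists. Since $\ell/\varepsilon\le(\Lambda(m+2)n)^{O(1)}$, this decides the clique problem in time $g(m)n^{o(m)}$ with $g$ computable, which contradicts ETH. $\square$

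**Remark 2.** Part (b) covers the gradient method of [6] whenever it is implemented deterministically in time polynomial in $\ell$ and $1/\varepsilon$. Together with Proposition 1, it shows that for $p<2$, under ETH, every exponent in $(\gamma,1]$ requires the same order of time, $(\ell/\varepsilon)^{\Theta(T)}$.

## 5 Conclusions

For outflow tracking in free flow under Hypothesis 1, the instantaneous policy achieves the exponent $3/2-1/p$ of the optimal cost. When $p<2$, a better exponent requires a preview of nearly the whole horizon. Under ETH, it also requires a running time whose exponent grows linearly with the horizon.

These are worst-case statements. The inflows in Theorems 3 and 4 contain pulses much shorter than the travel time, so the theorems do not conflict with the good performance of gradient descent on the test cases of [6]. Theorem 2 concerns the instantaneous policy only. We have not determined the best dependence on $T$ among all policies with limited preview, nor treated congested traffic.

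## Appendix

**Lemma 4.** *Let $S$ and $I$ be intervals, and let $\theta,\tilde\theta:S\to I$ be Lipschitz, with $\theta'\ge1$ and $|\theta-\tilde\theta|\le\delta$. Then*
$$\|g\circ\theta-g\circ\tilde\theta\|_{L^1(S)}\le2\delta\,[g]_{1,I},\qquad\|g\circ\theta-g\circ\tilde\theta\|_{L^2(S)}\le(2\delta)^\gamma[g]_{p,I}.$$

*Proof.* Let $\nu$ be the Stieltjes measure of the variation function of $g$ on $I$, extended by zero. For $p>1$ it has density $|g'|\mathbf 1_I$. Let $G=\nu*\mathbf 1_{[-\delta,\delta]}$. Then $|g\circ\theta-g\circ\tilde\theta|\le G\circ\theta$. Since $\theta'\ge1$, composition with $\theta$ does not increase the $L^1$ and $L^2$ norms. Both bounds now follow from Young's inequality, the second because $1+\frac12=\frac1p+\gamma$. $\square$

Packing translates of integer sets is closely related to sparse matrix compression, for which NP-hardness is known; see [7]. We need a version that keeps the number of sets small. Encoding edges through a Sidon set, as below, is a standard device; see e.g. [5].

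**Lemma 5.** *Given a graph on $\{1,\dots,n\}$ and $2\le m\le n$, one can construct in polynomial time sets $A_0,\dots,A_m\subset\{0,\dots,N-1\}$, with $N=O(n^5)$, that admit a packing if and only if the graph has an $m$-clique.*

*Proof.* Let $\pi(x)=x+2nx^2$ and $D=\pi(n)$. For distinct vertices $x,x'$, the difference $\pi(x)-\pi(x')$ determines $x-x'$ by reduction modulo $2n$. It then determines $x^2-x'^2$, and hence the pair $(x,x')$.

Let $\mathcal F$ be the set of integers in $[-D,D]$ that are not of the form $\pi(x)-\pi(x')$ with $x,x'$ adjacent. In particular $0\in\mathcal F$. Assign the first $\binom m2$ positive multiples of $4D$ to the pairs $1\le i<j\le m$, and call them $\nu_{ij}$. Let $\nu_*$ be the next multiple. Set $N=\nu_*+D+1$ and
$$A_0=\pi(\{1,\dots,n\})\cup\{D+1,\dots,\nu_*+D\},$$
$$A_j=\{0,\nu_*\}\cup\{\nu_{jl}:l>j\}\cup\bigcup_{1\le i<j}(\nu_{ij}+\mathcal F)\qquad(1\le j\le m).$$

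If $A_j+s_j\subset A_0$, the elements $0$ and $\nu_*$ force $s_j=\pi(x_j)$ for a vertex $x_j$. Conversely, every such shift places $A_j$ inside $A_0$.

After these shifts, the elements attached to a multiple $\nu$ of $4D$ lie in $[\nu-D,\nu+2D]$, and these intervals are disjoint. Hence, for $i<j$, the sets $A_i+s_i$ and $A_j+s_j$ meet exactly when $s_i-s_j\in\mathcal F$. They are therefore disjoint exactly when $x_i$ and $x_j$ are adjacent. $\square$
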